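# When Invariance Meets Computation: Inapproximability of Optimal Invariant Representations and Blackwell Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain adaptation, fair prediction and partial information decomposition all ask for the representation that keeps the most information about a label while being invariant across domains. Whether this optimum can be approximated efficiently has remained open, even when the distribution is given as an explicit table. We answer the question in the negative. On the theoretical side, it is NP-hard to tell whether an exactly invariant representation can keep an arbitrarily large constant amount of information, or whether every nearly invariant one keeps almost none. Under Gap-ETH, no polynomial-time algorithm achieves additive error $o(\log N)$ or ratio $N^{o(1)}$ on inputs of length $N$. The additive bound has the optimal order, since the answer lies in $[0,\log N]$. A label reweighting argument carries both conclusions to two domains, and thereby to Blackwell redundancy and invariant risk minimization. On the methodological side, we achieve any fixed additive error in time $2^{O(K)}\mathrm{poly}(N)$ for $K$ labels, and show that the exponent is optimal under Gap-ETH.

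## 1 Introduction

To make a predictor behave consistently across environments or demographic groups, *invariant representation learning* maps the input $X$ to a representation $Z$ whose law does not depend on the domain $D$. The requirement may be marginal, or it may be conditional on the label $Y$. The conditional form is called generalized label shift (GLS) in domain adaptation [1], [2] and equalized odds in fairness [3]. A constant representation meets either requirement, so the real task is to maximize $I(Z;Y)$ subject to invariance.

This optimum has been studied from several directions. Zhao et al. [4] analyze the trade-off for marginal invariance, and Xu [5] analyzes it for conditional invariance. When the domains share a label distribution, the conditional optimum is the *Blackwell redundancy* of Kolchinsky [6], [7], a measure of the information common to several sources. The available general methods either enumerate the vertices of a polytope or iterate without a guarantee of global optimality. To our knowledge, neither an efficient approximation algorithm nor a hardness result was known.

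Our setting follows the analysis of GLS by Luo and Ren [1]. In our hard instances, as in that analysis, label shift ties the label to the domain, so invariance limits what a representation can say about the label. Here this limit becomes the no-communication rule of a two-prover game. From [1] we take the observation that conditional invariance does not involve the label weights, so the weights can be handled separately from the transformation. We use this to remove the label shift afterwards. The contributions are as follows.

- For both marginal and conditional invariance, the optimal information is inapproximable within any constant unless P = NP. Under Gap-ETH it is inapproximable within additive $o(\log N)$. The hardness persists when invariance is only penalized.
- Every instance is reduced to one with two domains and no label shift, with exactly the same conditional optimum. The same inapproximability follows for Blackwell redundancy and for invariant risk minimization.
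- An algorithm with running time single-exponential in the number of labels is given, together with a matching lower bound.

Sec. 2 reviews earlier work and the tools we use. Sec. 3 presents the hardness results, Sec. 4 the algorithm, and Sec. 5 the conclusions. All proofs are in the supplementary material.

## 2 Preliminary

**Notations.** An *instance* is a distribution $R$ of $(X,Y,D)$ on finite sets, given as a table of rational numbers. We write $N$ for the bit length of the table and $K$ for the number of labels. A *representation* is a random variable $Z\sim g(\cdot\mid X,D)$ with a finite alphabet of any size. Logarithms are natural and $H$ denotes entropy. The best log-loss risk of a predictor based on $Z$ is $H(Y)-I(Z;Y)$. Define
$$\mathrm{OPT}_{\rm con}(R)=\sup\{I(Z;Y): I(Z;D\mid Y)=0\},\qquad \mathrm{OPT}_{\rm mar}(R)=\sup\{I(Z;Y): I(Z;D)=0\}.$$

### 2.1 Optimal Invariant Representations

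**Label Shift.** An instance has label shift if the weights $w_d(y)=R(y\mid d)/R(y)$ are not all equal to one. Marginal invariance then forces prediction error [8]. Luo and Ren [1] show that no transformation alone can align the joint distributions, whereas a conditionally invariant transformation combined with label weights can. They treat the domain as a random variable and measure misalignment by $I(Z;D\mid Y)$, as we do.

**Blackwell Redundancy.** Without label shift, $Z$ is conditionally invariant exactly when the domains garble their channels $R_{X\mid Y,D=d}$ into one common channel $P_{Z\mid Y}$. So $\mathrm{OPT}_{\rm con}$ is the Blackwell redundancy of these channels [6], [7, Thm. 1]. Maximizing $I(Z;Y\mid D)$ subject to a bound on $I(Z;D\mid Y)$ gives the *redundancy bottleneck* [7]. For binary labels a greatest common garbling exists, but this fails for more labels [9]. For Gaussian sources, a Gaussian representation is optimal [10].

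**Known Hardness.** Woodworth et al. [11] prove hardness for fair linear predictors, and Gu et al. [12] for invariant linear regression. Both results concern restricted model classes. Closer to our setting, Wyner's common information [13] and minimum-entropy coupling [14] are NP-hard to compute from an explicit table. The coupling problem for two marginals can nevertheless be approximated within one bit [15].

### 2.2 Hardness of Approximation

The *Gap Exponential Time Hypothesis* (Gap-ETH) [16], [17] asserts the following for some $\delta,\eta>0$. Given a 3-CNF formula with $n$ variables and $O(n)$ clauses, no $O(2^{\delta n})$-time algorithm distinguishes a satisfiable formula from one in which every assignment violates an $\eta$ fraction of the clauses.

Call a graph *$\gamma$-far* if every 3-coloring leaves at least a $\gamma$ fraction of its edges monochromatic.

**Theorem 1 (Gap coloring [18], [19], [20]).** *There are constants $\gamma>0$ and $\Delta$ for which it is NP-hard to distinguish 3-colorable graphs from $\gamma$-far graphs, among connected graphs of maximum degree at most $\Delta$. Under Gap-ETH there is $\delta'>0$ such that this cannot be done in time $O(2^{\delta' m})$, where $m$ is the number of edges.*

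The second statement holds because the reduction from gap 3-SAT uses constant-size gadgets and expanders, and so has linear size. For connectivity, delete isolated vertices and join the components in a path by bridges. This preserves 3-colorability, adds at most two to each degree, and at most doubles $m$.

**Theorem 2 (Parallel repetition [21]).** *For every $\eta>0$ and integer $s$ there is $c_1\in(0,1]$ with the following property. If a two-prover one-round game has value at most $1-\eta$ and answer sets of size at most $s$, then its $t$-fold repetition has value at most $e^{-c_1t}$.*

**Borrowed Techniques.** Hiding a coloring behind random permutations goes back to Goldreich, Micali and Wigderson [22]. The use of zero knowledge to prove inapproximability is due to Feige and Kilian [23]; see also [20]. Repetition of linear order under Gap-ETH follows [16], [17]. Our hashing step is the leftover hash lemma [24].

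## 3 Theoretical Results

**Motivation.** Invariance is a linear constraint on $g$. For the 0-1 loss the best invariant predictor is therefore the solution of a small linear program, as in [3]. For mutual information the objective is convex and is being maximized. This alone does not imply hardness, since the feasible polytopes have a special form. Sec. 3.1 proves hardness under label shift, Sec. 3.2 removes the label shift, and Sec. 3.3 determines the dependence on the number of labels.

**Definition 1 (Informative instance).** An instance is *$B$-informative* if some deterministic function $Z$ of $(X,D)$ satisfies
$$I(Z;D)=I(Z;D\mid Y)=0\qquad\text{and}\qquad I(Z;Y)\ge B.$$

### 3.1 Insufficiency of Polynomial-Time Computation

**Theorem 3 (Inapproximability of invariant representations).** *Fix $\lambda>0$. Consider the problem of distinguishing $B$-informative instances from instances in which every representation satisfies*
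$$I(Z;Y)\ \le\ e^{-B}+\lambda\min\{I(Z;D),\,I(Z;D\mid Y)\}.\tag{1}$$

*(a) The problem is NP-hard for every constant $B\ge1$.*

*(b) Under Gap-ETH it has no polynomial-time algorithm, for any function $1\le B(N)=o(\log N)$.*

In the first case both optima are at least $B$, and in the second both are at most $e^{-B}$. The same gap holds for the penalized objective $I(Z;Y)-\lambda' I(Z;D\mid Y)$ for every $\lambda'\ge\lambda$, and for its marginal counterpart. Relaxing the constraint to a penalty therefore does not help. Since mutual information can be evaluated from the table of $g$, finding a good representation is hard as well.

Intuitively, a domain in our construction is a batch of local checks on a graph coloring, and the input lists answers that pass them. The label names a location inside the batch and gives a hash of the answers there. A domain produces only the locations it contains, which is the label shift. Information about the location costs much more information about the domain. Each value of a nearly invariant representation thus acts like a prover's strategy fixed before the question is seen. It can predict the hash only if the graph is nearly colorable.

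**Implications Compared with Existing Results.** Unlike [11], [12], Thm. 3 places no restriction on the model class and assumes that the distribution is known. Unlike minimum-entropy coupling, the problem has no constant additive approximation. The informative instances admit both invariances despite label shift. This is consistent with [1, Prop. 1], because their class-conditional laws of $Z$ are linearly dependent.

### 3.2 Sufficiency of Two Domains

The instances above have many domains and severe label shift. We now move the label weights into the prior of an enlarged label.

**Definition 2 (Reweighted instance).** Given $R$, define $R'$ on $(X',Y',D')$ as follows. Draw $Y'=(Y,D_0,D_1)$ from
$$R'(y,d_0,d_1)=R(y)R(d_0)R(d_1)\,w_{d_0}(y)\,w_{d_1}(y).$$
Draw an independent fair bit $D'$. If $D'=i$, draw $X\sim R(\cdot\mid Y,D_i)$ and set $X'=(X,D_i)$.

The instance $R'$ has two domains, no label shift, and size polynomial in that of $R$.

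**Proposition 1.** *Let $\mu$ be the smallest positive value of $R(d\mid y)$.*

*(a) For every representation $Z$ of $R'$ there are representations $Z_0,Z_1$ of $R$ such that*
$$I(Z;Y')\le I(Z;Y'\mid D')=\tfrac12\sum_{i=0,1}\big[I(Z_i;Y)+I(Z_i;D\mid Y)\big],$$
$$\sum_{i=0,1}I(Z_i;D\mid Y)\le 8\big(2+\log(1/\mu)\big)\,I(Z;D'\mid Y').$$

*(b) $\mathrm{OPT}_{\rm con}(R')=\mathrm{OPT}_{\rm con}(R)$. If $R$ is $B$-informative, then so is $R'$, through a function of $X'$ alone.*

**Theorem 4 (Two domains suffice).** *Consider instances with two equally likely domains in which $Y$ and $X$ are each independent of $D$. Conclusions (a) and (b) of Thm. 3 hold for distinguishing $B$-informative instances from those in which every representation satisfies*
$$I(Z;Y)\le I(Z;Y\mid D)\le e^{-B}+8(2+\log N)\,I(Z;D\mid Y).\tag{2}$$

Eq. (2) bounds the whole redundancy bottleneck curve. Its slope cannot be replaced by any $s(N)=o(\log N)$. Indeed, taking $Z=(X,D)$ would then give $I(X,D;Y)\le1+s\log2$, while informative instances have $I(X,D;Y)\ge B$. For $B=s+2$, computing $I(X,D;Y)$ would separate the two cases.

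**Corollary 1 (Blackwell redundancy).** *Approximating the Blackwell redundancy of two sources is NP-hard, both within any additive constant and within any constant factor. Under Gap-ETH, no polynomial-time algorithm achieves additive error $o(\log N)$ or factor $N^{o(1)}$.*

The estimate $0$ has additive error at most $\log N$. Under Gap-ETH, no efficient algorithm improves on the order of this trivial guarantee.

**Implications for Invariant Risk Minimization.** Invariant risk minimization (IRM) [25] seeks a function $Z$ of $X$ on which one predictor is optimal in every domain. With log loss and unrestricted predictors, it minimizes $H(Y\mid Z)$ subject to $I(Y;D\mid Z)=0$.

**Corollary 2.** *With two domains, approximating the optimal IRM risk within any additive constant is NP-hard. Under Gap-ETH, no polynomial-time algorithm achieves additive error $o(\log N)$.*

### 3.3 Necessity of Exponential Time

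For a small fixed error there is a simpler reduction, in which the number of labels is linear in the size of the graph.

**Theorem 5.** *There is $\varepsilon_0>0$ such that, under Gap-ETH, no algorithm running in time $2^{o(K)}\mathrm{poly}(N)$ estimates the Blackwell redundancy of two sources within additive error $\varepsilon_0$.*

## 4 Learning Framework and Algorithm

**Learning Framework.** We let the representation be a probabilistic forecast chosen from a finite grid. The log loss is then linear in $g$, so the linear program of [3] applies. To trade accuracy for time, we forecast one block of labels at a time while enforcing invariance for all labels.

**Algorithm.** The inputs are $R$, a block size $\ell\le K$ and an accuracy $\varepsilon\in(0,1)$. Put $\xi=\varepsilon/3$.

1. Partition the labels into $\lceil K/\ell\rceil$ blocks of size at most $\ell$. For a block $\mathcal B$, let $Y_{\mathcal B}$ equal $Y$ if $Y\in\mathcal B$, and a new symbol $*$ otherwise.
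2. Put $h=|\mathcal B|+1$ and $M=h(\lceil1/\xi\rceil+1)$. Let $\mathcal A$ be the set of distributions on $\mathcal B\cup\{*\}$ whose entries are positive multiples of $1/M$.
3. For each block, maximize $H(Y_{\mathcal B})+\mathbb E\log Z(Y_{\mathcal B})$ over conditionally invariant representations with values in $\mathcal A$. Round the logarithms so that this objective is accurate to within $\xi$.
4. Return the solution with the largest objective.

**Theorem 6.** *The algorithm runs in time $(2/\varepsilon)^{O(\ell)}\mathrm{poly}(N)$. It returns a representation with $I(Z;D\mid Y)=0$ and*
$$I(Z;Y)\ge\frac{\mathrm{OPT}_{\rm con}(R)}{\lceil K/\ell\rceil}-\varepsilon .$$

With $\ell=K$ this matches Thm. 5. The running time is polynomial in the number of inputs and of domains. With $\ell=1$ it gives factor $K$ up to an inverse-polynomial additive error, in polynomial time. So the gap in Thm. 3 cannot be widened to an arbitrary polynomial factor.

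## 5 Conclusions

We have determined the order of the best additive error achievable in polynomial time for the most informative invariant representation: under Gap-ETH it is $\log N$. Label shift makes invariance encode a two-prover game, and label reweighting transfers the hardness to two domains, Blackwell redundancy and IRM. The results are worst-case, and the hard instances necessarily have many labels. From P ≠ NP alone we obtain only arbitrary constant gaps. Proving a logarithmic gap under that assumption remains open.

## Supplementary Material

### A. Proof of Theorem 3

Let $G$ be a graph as in Thm. 1, with $n$ vertices and $m$ edges. Orient its edges arbitrarily. The constants $c,C$ below depend only on $\gamma$ and $\Delta$.

#### A.1 A masked coloring game

Introduce the following variables, called *cells*. Each vertex $p$ has a color $\kappa_p\in\{1,2,3\}$ and a *frame* $\pi_p\in S_3$. Each edge $e$ has a transition $\sigma_e\in S_3$. An edge $e=(p,q)$ carries two *checks*:
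$$\kappa_p\ne\sigma_e(\kappa_q),\qquad\qquad \sigma_e=\pi_p\pi_q^{-1}.$$
Each check reads three cells and has 36 accepting *views*, meaning assignments to those cells. In a uniformly random accepting view, each single cell is uniform on its alphabet.

**Lemma 1.** *(a) Let $\chi$ be a proper coloring. For any frames, the assignment $\kappa_p=\pi_p(\chi(p))$, $\sigma_e=\pi_p\pi_q^{-1}$ passes every check. For either check of $e=(p,q)$, the map from $(\pi_p,\pi_q)$ to the view is a bijection onto the accepting views.*

*(b) If $G$ is $\gamma$-far, every assignment fails at least a $\gamma/2$ fraction of the checks.*

*Proof.* (a) We have $\sigma_e(\kappa_q)=\pi_p(\chi(q))\ne\kappa_p$, so both checks pass. The view of the second check contains both frames. The view of the first gives the values of $\pi_p$ at the two distinct points $\chi(p),\chi(q)$. It therefore determines $\pi_p$, and then $\pi_q=\sigma_e^{-1}\pi_p$. Both maps are injections between sets of size 36.

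(b) Put $\chi(p)=\pi_p^{-1}(\kappa_p)$. If both checks of $e=(p,q)$ pass, then $\chi(p)\ne\chi(q)$. Hence at least $\gamma m$ of the $2m$ checks fail. ∎

Let $\mathcal Q$ be the family of sets of $t$ checks whose edges are pairwise vertex-disjoint. The checks in such a set read disjoint cells. In the *set game*, the first prover receives a uniform $Q\in\mathcal Q$ and returns an accepting view for each of its checks. The second receives a set $T$ made of one uniformly chosen cell from each check of $Q$, and returns values for those cells. They win if they agree on all of $T$. Let $\omega$ be the value of this game.

**Lemma 2.** *There is $c\in(0,1]$ such that, for $1\le t\le cm$, the family $\mathcal Q$ is nonempty, and $\omega\le e^{-ct}$ whenever $G$ is $\gamma$-far.*

*Proof.* Take $t=1$ and $G$ $\gamma$-far. A deterministic strategy of the second prover is an assignment. On each check it fails, it differs from the first prover's view in at least one of three cells. By Lemma 1(b) the value is at most $1-\gamma/6$. By Thm. 2, the ordinary $t$-fold repetition has value at most $e^{-c_1t}$.

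Put $c=c_1/(8\Delta)$. An edge meets at most $2\Delta$ edges, counting itself. So $t$ independent uniform checks have pairwise disjoint edges with probability at least
$$(1-2\Delta t/m)^t\ge e^{-4\Delta t^2/m}\ge e^{-c_1t/2}.$$
This bound holds for every $G$, so $\mathcal Q$ is nonempty. Conditioned on disjointness, the questions with their order forgotten are distributed as in the set game. A strategy for the set game thus gives one for the repeated game, and $\omega e^{-c_1t/2}\le e^{-c_1t}$. ∎

#### A.2 The instance

Fix integers $k\ge2$ and $b\ge1$. Put $t=\lceil4kb/c\rceil$ and assume $t\le cm$. Then $2t\le n$, since $\mathcal Q$ is nonempty. Put $r=\lfloor2t\log_2(en/t)\rfloor+1$. Generate the variables as follows, with fresh randomness at each step.

- **Domain.** $D=(Q_1,\dots,Q_k)$, where the $Q_j$ are independent and uniform on $\mathcal Q$.
- **Input.** $X=(A_1,\dots,A_k,\iota)$. Here $A_j$ gives each check of $Q_j$ an independent uniform accepting view, and $\iota$ is a uniform index in $\{1,\dots,6^{(r-2t)k}\}$.
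- **Location.** $L=(J,T)$, where $J$ is uniform on $\{1,\dots,k\}$ and $T$ consists of one uniform cell from each check of $Q_J$.
- **Label.** Let $U\in\{0,1\}^{3t}$ list the values that $A_J$ gives to $T$, using three bits per cell and a fixed order of all cells. Draw $S$ uniformly from the field with $2^{3t}$ elements. Let $W$ be the first $b$ bits of the product $SU$. Set $Y=(L,S,W)$.

The experiment has at most $(Cm/t)^{Ckt}$ equally likely outcomes, because $|\mathcal Q|\le\binom{2m}{t}\le(2em/t)^t$ and $n\le 2m$. After enlarging $C$, both $N$ and the time to write the table are at most
$$(Cm/t)^{Ckt}\,\mathrm{poly}(m).\tag{3}$$

Given $(D,L)$, the string $U$ is uniform on the product of the alphabets of the cells in $T$. This law depends only on $L$. Hence
$$(S,W)\text{ is independent of }D\text{ given }L,\qquad \max_u P(U=u\mid L)\le3^{-t}.\tag{4}$$

Two distinct strings have the same hash with probability $2^{-b}$. Suppose $U$ has any law $p$ and $S$ is independent of it. Shannon entropy is at least collision entropy, so Jensen's inequality gives $H(W\mid S)\ge-\log(2^{-b}+\sum_up(u)^2)$. Therefore
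$$b\log2-H(W\mid S)\le\log\big(1+2^b\max_up(u)\big).\tag{5}$$

#### A.3 Colorable graphs

**Lemma 3.** *If $G$ is 3-colorable, the instance is $((b-1)\log2)$-informative.*

*Proof.* For $q\in\{2,3\}$ there are $n$ vectors in $\mathbb F_q^r$ of which any $2t$ are linearly independent. They can be chosen greedily, since each step excludes at most $\sum_{j<2t}\binom nj2^j\le(en/t)^{2t}<2^r$ vectors. Identify $S_3$ with $\mathbb F_2\times\mathbb F_3$ as a set. Inner products with these vectors turn a uniform *seed* in $\mathbb F_2^r\times\mathbb F_3^r$ into frames $(\pi_p)_p$, any $2t$ of which are independent and uniform.

Fix a proper coloring. Let $Z$ consist of $k$ independent uniform seeds, independent of $D$. Let $A_j$ be the views on $Q_j$ of the assignment in Lemma 1(a), with the frames of the $j$th seed. The edges of $Q_j$ are disjoint, so Lemma 1(a) shows that $(D,A_1,\dots,A_k)$ has the law prescribed in A.2.

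Given $(D,A_1,\dots,A_k)$, the variable $Z$ is uniform on a set of exactly $6^{(r-2t)k}$ elements. Letting $\iota$ select the element makes $Z$ a deterministic function of $(X,D)$ with the same joint law.

Now $Z$ is independent of $(D,L,S)$, so $I(Z;D)=0$. The string $U$ is a function of $(Z,L)$, since a cell's value does not depend on the check that reads it. Hence $(Z,W)$ is independent of $D$ given $(L,S)$, which gives $I(Z;D\mid Y)=0$. Finally, (4), (5) and $t\ge b$ give
$$I(Z;Y)=H(W\mid L,S)\ge b\log2-\log(1+2^b3^{-t})\ge(b-1)\log2.\qquad∎$$

#### A.4 Far graphs

**Lemma 4.** *Every representation satisfies $I(Z;L)\le I(Z;D)/k$ and $I(Z;D)\le2I(Z;D\mid Y)$.*

*Proof.* The index $J$ is independent of $(Z,D)$. Given $J=j$, the set $T$ is generated from $Q_j$ with fresh randomness. Data processing and the independence of the $Q_j$ give
$$I(Z;L)=\frac1k\sum_jI(Z;T\mid J=j)\le\frac1k\sum_jI(Z;Q_j)\le\frac{I(Z;D)}k .$$
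By (4), $I(Z;D\mid L)\le I(Z,S,W;D\mid L)=I(Z;D\mid Y)$. Thus
$$I(Z;D)\le I(Z;L)+I(Z;D\mid L)\le \tfrac12 I(Z;D)+I(Z;D\mid Y).\qquad∎$$

**Lemma 5.** *If $G$ is $\gamma$-far, every representation satisfies $I(Z;W\mid L,S)\le I(Z;D)/k+e^{-b}$.*

*Proof.* Let $\rho(z,d)=P(z,d)/(P(z)P(d))$, and let $E$ be the indicator of $\rho(Z,D)>e^{kb+1}$. We have
$$I(Z;D)=\sum_{z,d}P(z)P(d)\,(\rho\log\rho-\rho+1).$$
Every term is nonnegative, and the bracket is at least $kb\rho$ when $\rho>e^{kb+1}$. Hence
$$P(E=1)\le I(Z;D)/(kb).\tag{6}$$

Fix $z$ of positive probability. For each location $l$, let $\hat u(l)$ maximize $P(L=l,U=u,E=0\mid z)$ over $u$. Consider the following strategy for the set game.

- The provers share a uniform index $J$.
- The first prover places its question in slot $J$ and samples the other slots uniformly, obtaining a domain $d$. It samples $X$ from $P(\cdot\mid d,z)$ and returns $A_J$. If $P(d,z)=0$, it returns arbitrary accepting views.
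- The second prover returns $\hat u(J,T)$.

The domain $d$ produced in this way has the law of $D$. In the instance, $L$ is independent of $(X,Z)$ given $D$. So whenever $P(d,z)>0$, the strategy wins with conditional probability $P(U=\hat u(L)\mid d,z)$. Randomness does not raise the value of a game, and $P(d\mid z)\le e^{kb+1}P(d)$ when $E=0$. Therefore
$$\sum_l\max_uP(L=l,U=u,E=0\mid z)=P(U=\hat u(L),E=0\mid z)\le e^{kb+1}\omega.\tag{7}$$

Conditioning reduces entropy, so
$$I(Z;W\mid L,S)\le b\log2-H(W\mid S,L,Z,E).$$
The seed $S$ is independent of $(U,L,Z,E)$. On $E=1$, bound the entropy deficit by $b\log2$. On $E=0$, apply (5) given $(L,Z)$ and use $\log(1+x)\le x$. Averaging with (6) and (7) gives
$$I(Z;W\mid L,S)\le b\log2\cdot P(E=1)+2^be^{kb+1}\omega\le\frac{I(Z;D)}k+2^be^{kb+1}\omega .$$
By Lemma 2, $\omega\le e^{-4kb}$. The last term is then at most $e^{-b}$. ∎

Since $S$ is independent of $(Z,L)$, we have $I(Z;Y)=I(Z;L)+I(Z;W\mid L,S)$. For $\gamma$-far graphs, Lemmas 4 and 5 therefore give
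$$I(Z;Y)\le e^{-b}+\frac2kI(Z;D)\le e^{-b}+\frac4k\min\{I(Z;D),I(Z;D\mid Y)\}.\tag{8}$$

#### A.5 Choice of parameters

Take $k=\max\{2,\lceil4/\lambda\rceil\}$. By Lemma 3 and (8), the reduction is correct whenever $b\ge2B+1$ and $t\le cm$.

(a) Take $b=\lceil2B\rceil+1$. Then $t$ is constant, so $t\le cm$ for all large $m$, and (3) is polynomial in $m$. Thm. 1 gives NP-hardness.

(b) Suppose an algorithm solves the problem in time $O(N^a)$, with $a\ge1$. Take $b=\lfloor\theta m\rfloor$ for a small constant $\theta>0$. Then $t\le cm$ for large $m$, and (3) is at most $2^{\varphi(\theta)m}$, where $\varphi(\theta)=O(\theta\log(1/\theta))$. Fix $\theta$ so that $a\varphi(\theta)<\delta'$. Since $B(N)=o(\log N)=o(m)$, we have $b\ge2B(N)+1$ for large $m$. Gap coloring is then solved in time $O(2^{\delta' m})$, contradicting Thm. 1. ∎

### B. Proofs for Section 3.2

**Proof of Proposition 1.** Since $R(d)w_d(y)=R(d\mid y)$, the variables $D_0,D_1$ are independent draws from $R(\cdot\mid Y)$ given $Y$. A representation of $R'$ is a pair of kernels $g_i(\cdot\mid x,d)$, one for each value of $D'$. Let $Z_i$ be the representation of $R$ defined by $g_i$, and let $F_i(y,d)$ be its law given $(Y,D)=(y,d)$.

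(a) As $D'$ is independent of $Y'$, we have $I(Z;Y')\le I(Z;Y'\mid D')$. Given $D'=i$ and $Y'$, the law of $Z$ is $F_i(Y,D_i)$. Hence $I(Z;Y'\mid D'=i)=I(Z_i;Y,D)$, and the chain rule gives the first display.

For the second, we use the standard bounds [26, Lem. 5], valid when $P\le MQ$:
$$\|\sqrt P-\sqrt Q\|_2^2\le\mathrm{KL}(P\|Q)\le(2+\log M)\|\sqrt P-\sqrt Q\|_2^2.$$
Write $F_i=F_i(Y,D_i)$ and $v_i=\mathbb E\|\sqrt{F_i}-\mathbb E[\sqrt{F_i}\mid Y]\|_2^2$. With $F=(F_0+F_1)/2$,
$$I(Z;D'\mid Y')=\tfrac12\sum_i\mathbb E\,\mathrm{KL}(F_i\|F)\ge\tfrac14\mathbb E\|\sqrt{F_0}-\sqrt{F_1}\|_2^2\ge\tfrac14(v_0+v_1).$$
The last step uses the independence of $F_0$ and $F_1$ given $Y$.

Next let $\bar F_i=\mathbb E[F_i\mid Y]$, so that $F_i\le\bar F_i/\mu$. Let $\tilde F_i$ be an independent copy of $F_i$ given $Y$. The map $Q\mapsto\|\sqrt P-\sqrt Q\|_2^2$ is convex, so
$$I(Z_i;D\mid Y)=\mathbb E\,\mathrm{KL}(F_i\|\bar F_i)\le\big(2+\log\tfrac1\mu\big)\,\mathbb E\Big\|\sqrt{F_i}-\sqrt{\tilde F_i}\Big\|_2^2=2\big(2+\log\tfrac1\mu\big)v_i.$$
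Summing over $i$ proves (a).

(b) If $Z$ is conditionally invariant, (a) shows that both $Z_i$ are too, and that $I(Z;Y')\le\mathrm{OPT}_{\rm con}(R)$. Conversely, let $g$ be conditionally invariant for $R$ and set $g_0=g_1=g$. The law of $Z$ given $(Y',D')$ then depends only on $Y$. So $(Z,Y')$ is independent of $D'$, and $I(Z;Y')=I(Z;Y)$. If $g$ is deterministic, then $Z$ is a function of $X'$. ∎

**Proof of Theorem 4.** Apply Definition 2 to the instance of A.2 with $k=4$. The input $X'$ has law $R_{XD}$ in both domains, so $X'$ and $Y'$ are each independent of $D'$. Informative instances stay informative by Prop. 1(b).

By (4), $R(d\mid y)$ equals the probability of $d$ given the location in $y$. This conditional law is uniform on its support. The new table has at least one entry per original domain, so $1/\mu\le N$. For a far graph, (8) gives $I(Z_i;Y)\le e^{-b}+I(Z_i;D\mid Y)$. Prop. 1(a) then yields (2) with $b$ in place of $B$. The new size still obeys (3) with a larger $C$, so the choice of parameters in A.5 applies. ∎

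**Proof of Corollary 1.** The redundancy of these instances is either at least $(b-1)\log2$ or at most $e^{-b}$. For NP-hardness, $b$ can be any constant. Under Gap-ETH we take $b=\lfloor\theta m\rfloor$ as in A.5, so that $\log N=O(b)$. An additive error $o(\log N)$ is then $o(b)$, and a factor $N^{o(1)}$ is $e^{o(b)}$. Either separates the two cases. ∎

**Proof of Corollary 2.** On the same instances, any function $Z$ of $X$ has $I(Z;D)=0$, and also $I(Y;D)=0$. The chain rule gives
$$I(Y;D\mid Z)=I(Y,Z;D)=I(Z;D\mid Y).$$
By Prop. 1(b), the informative representation is a function of $X$ alone. So the optimal IRM risk is either at most $H(Y)-(b-1)\log2$ or at least $H(Y)-e^{-b}$. Since $H(Y)$ can be evaluated from the table, we conclude as in Corollary 1. ∎

### C. Proof of Theorem 5

Let $D$ be a uniform edge of $G$. Let $X$ be a uniform assignment of two distinct colors to its endpoints. Let $V$ be a uniform endpoint, $U$ its color, and $Y=(V,U)$. Note that $U$ is uniform and independent of $(D,V)$.

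Suppose $\chi$ is a proper coloring. Let $Z$ be the unique permutation carrying $\chi$ to $X$ on the edge $D$. Then $Z$ is independent of $(D,V)$ and $U=Z(\chi(V))$. So $Z$ is conditionally invariant and $I(Z;Y)=\log3$.

Now suppose $G$ is $\gamma$-far and $Z$ is conditionally invariant. For $v\in e$,
$$P(z\mid D=e)=P(z\mid D=e,V=v)=\tfrac13\sum_uP(z\mid Y=(v,u)).$$
The left side does not depend on $v$, and the right side does not depend on $e$. Since $G$ is connected, $Z$ is independent of $(D,V)$.

Fix $z$. Given $(D,Z)=(e,z)$, the color of an endpoint $v$ has law $\nu_v(u)\propto P(z\mid Y=(v,u))$, which does not depend on $e$. Color each vertex $v$ by a mode of $\nu_v$. If an edge $(p,q)$ becomes monochromatic, then $\max\nu_p+\max\nu_q\le1$, because $X$ never gives both endpoints the same color. At least a $\gamma$ fraction of the edges are monochromatic, and $H(\nu)\ge1-\max\nu$. Hence $H(U\mid V,Z=z)\ge\gamma/2$, and $I(Z;Y)\le\log3-\gamma/2$.

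By Prop. 1(b), the reweighted instance has the same optimum. It has $3\sum_v\deg(v)^2\le6\Delta m$ labels of positive probability, and size polynomial in $m$. Take $\varepsilon_0=\gamma/5$ and apply Thm. 1. ∎

### D. Proof of Theorem 6

Conditional invariance is the linear system
$$\sum_xR(x\mid y,d)\,g(z\mid x,d)=\sum_{x,d'}R(x,d'\mid y)\,g(z\mid x,d'),$$
imposed for all $z$ and all $(y,d)$ with $R(y,d)>0$. Also $|\mathcal A|\le\binom Mh\le(eM/h)^h=(2/\varepsilon)^{O(\ell)}$. Step 3 is therefore a linear program solvable in the stated time.

For any distribution $p$ on $h$ points, the integers $\lfloor(M-h)p_y\rfloor+1$ sum to at most $M$. Adding the remainder to one of them and dividing by $M$ gives $q\in\mathcal A$ with $p\le(1+\xi)q$. Thus $\mathrm{KL}(p\|q)\le\xi$.

Let $Z$ be any conditionally invariant representation. Replace each value of $Z$ by this rounding of its posterior on $Y_{\mathcal B}$. The result is still invariant, and its objective is at least $I(Z;Y_{\mathcal B})-\xi$. Moreover,
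$$I(Z;Y)=\sum_yR(y)\,\mathrm{KL}(P_{Z\mid y}\|P_Z)\le\sum_{\mathcal B}I(Z;Y_{\mathcal B}).$$
So some block has optimal objective at least $\mathrm{OPT}_{\rm con}/\lceil K/\ell\rceil-\xi$. Rounding the logarithms loses at most a further $2\xi$.

Finally, cross-entropy is at least conditional entropy. The exact objective of the returned representation $\hat Z$ is therefore at most $I(\hat Z;Y_{\mathcal B})\le I(\hat Z;Y)$. ∎
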